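\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\FMT}{F_{\mathrm{MT}}}
\newcommand{\FSh}{\tilde F_{\mathrm{Shearer}}}

\begin{document}

\title{A pigeonhole proof of the separation between two criteria for the variable-assignment Lopsided Lov\'asz Local Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shearer's criterion is the best condition for avoiding a family of bad events that uses only their probabilities and a lopsidependency graph. Harris's orderability criterion for the Moser--Tardos algorithm also uses the variables behind the events. Harris separated the two on $k$-SAT, under the uniform distribution and with the canonical lopsidependency graph. If each literal may occur $L$ times, then orderability holds for every formula up to $L = \frac{2^k}{ek} + \Theta(2^k/k^2)$, while Shearer's criterion fails for some formula already at $L = \frac{2^k}{ek} + \Theta(2^k/k^3)$. His proof analyzes coupled recurrences for the stable set polynomials of two families of graphs.

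In this note we give a simpler proof, with exactly the same two thresholds for every $k \geq 2$. Each variable of a tree-shaped formula randomly marks at least one of its occurrences, in such a way that occurrences of the same literal are marked independently. By the pigeonhole principle some clause is always fully marked, and this is incompatible with Shearer's criterion.
\end{abstract}

\section{Introduction}

The Lov\'asz Local Lemma \cite{EL} and its lopsided form, the LLLL \cite{ES}, give conditions under which a finite family of ``bad'' events can all be avoided. The conditions refer to the probabilities of the events and to a graph recording which of them interact. Shearer \cite{Shearer} found the optimal condition of this kind. We recall it for events with a common probability bound $p$.

Let $G$ be a graph on a finite set $V$, and write $N_G(v)$ for the neighborhood of $v$. Let $(A_v)_{v \in V}$ be events, and for $U \subseteq V$ let $\overline U$ be the event that no $A_v$ with $v \in U$ occurs. We call $G$ a \emph{lopsidependency graph} for the events if
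\[
\Pr(A_v \cap \overline U) \leq \Pr(A_v)\Pr(\overline U) \qquad \text{for all $v \in V$ and $U \subseteq V - \{v\} - N_G(v)$.}
\]
This holds in particular if each $A_v$ is independent of the family of events at the other vertices not adjacent to $v$. A set of vertices is \emph{stable} if it spans no edge. For $S \subseteq V$ put
\[
Q(G,S,p) = \sum_{\substack{S \subseteq T \subseteq V \\ T \text{ stable}}} (-1)^{|T|-|S|} p^{|T|}.
\]
\emph{Shearer's criterion} is \emph{satisfied} by $G,p$ if $Q(G,\emptyset,p) > 0$ and $Q(G,S,p) \geq 0$ for all $S \subseteq V$. Otherwise it is \emph{violated}.

All we need to know about this criterion is that it is a sufficient condition. We include the standard proof to keep the note self-contained; see also \cite{HV}.

\begin{theorem}[Shearer \cite{Shearer}]
\label{thm:shearer}
Suppose that $G,p$ satisfy Shearer's criterion. If $G$ is a lopsidependency graph for events $(A_v)_{v\in V}$ of probability at most $p$, then $\Pr(\overline V) > 0$.
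\end{theorem}
\begin{proof}
Let $Z(U)$ be the sum of $(-p)^{|T|}$ over the stable sets $T \subseteq U$. By inclusion-exclusion, $Z(U) = \sum_{S \subseteq V - U} Q(G,S,p) > 0$. Put $\rho(U) = \Pr(\overline U)/Z(U)$. We show by induction on $|U|$ that $\rho(U) \geq \rho(U')$ whenever $U' = U - \{v\}$ with $v \in U$. Let $W = U' - N_G(v)$. Then $Z(U) = Z(U') - pZ(W)$, and $\rho(W) \leq \rho(U')$ by induction. So
\[
\Pr(\overline U) \geq \Pr(\overline{U'}) - p \Pr(\overline W) \geq \rho(U') \bigl( Z(U') - pZ(W) \bigr) = \rho(U') Z(U).
\]
It follows that $\rho(V) \geq \rho(\emptyset) = 1$.
\end{proof}

\subsection{The variable-assignment LLLL}

In the \emph{variable-assignment} setting, the probability space is generated by independent discrete variables $X_1, \dots, X_m$, and each member of the family $\mathcal B$ of bad events prescribes values for some of them. Two events \emph{disagree} on a variable if they prescribe different values for it. Joining every pair of events that disagree somewhere gives the \emph{canonical lopsidependency graph}.

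Such events are special, so Shearer's criterion need not be optimal for them. For the graph that joins events sharing a variable, Kolipaka \& Szegedy \cite{KS} gave an example of a gap, and He, Li, Liu, Wang \& Xia \cite{HLLWX} studied systematically when gaps occur.

\subsection{The Moser--Tardos algorithm}

The algorithm of Moser \& Tardos \cite{MT} samples all the variables and then, as long as some bad event holds, resamples the variables of one such event. It converges under Shearer's criterion \cite{KS}. He, Li \& Sun \cite{HLS} showed that it converges somewhat beyond Shearer's bound for the shared-variable graph whenever that graph is not chordal. The following criterion of Harris is of a different type, since it looks at where the events disagree.

\begin{definition}
\label{def:order}
A set $Y \subseteq \mathcal B$ is \emph{orderable} to $B \in \mathcal B$ if its members can be listed as $B_1, \dots, B_s$, with variables $z_1, \dots, z_s$, so that on $z_i$ the event $B$ disagrees with $B_i$ and with none of $B_1, \dots, B_{i-1}$. The \emph{orderability criterion} holds if some $\mu : \mathcal B \to [0,\infty)$ satisfies
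\begin{equation}
\label{eq:order}
\mu(B) \geq \Pr(B) \Bigl( \mu(B) + \sum_{Y \text{ orderable to } B} \ \prod_{A \in Y} \mu(A) \Bigr) \qquad \text{for all } B \in \mathcal B.
\end{equation}
\end{definition}

\begin{theorem}[{\cite[Theorem 1.2]{Harris16}}]
\label{thm:harris}
Under \eqref{eq:order}, the Moser--Tardos algorithm terminates with probability $1$, and it resamples each event $B$ at most $\mu(B)$ times in expectation.
\end{theorem}

In \cite{Harris22}, Harris proved that the orderability criterion can hold while Shearer's criterion is violated for the canonical lopsidependency graph, and that on $k$-SAT the gap between them is exponential in $k$. We state this result as Theorem~\ref{thm:main}. His proof, the only one we know of, embeds a recursively defined family of graphs in the lopsidependency graphs of certain formulas. It then introduces a second family, derives coupled recurrences for the stable set polynomials of the two, reduces these to a one-dimensional iteration, and studies the fixed points of that iteration.

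We replace all of these steps by one coupling and one count. We write down a second family of events with the same graph and with no larger probabilities, one of which always occurs. By Theorem~\ref{thm:shearer}, Shearer's criterion is then violated. No stable set polynomial of a particular graph is evaluated, and the parameters of the events are given in closed form.

The formulas we use and the verification of the orderability criterion are taken from \cite{Harris22}, up to small changes. Explicit extremal events have been used before on trees and paths: \cite{HLLWX} shows that Shearer's bound is attained by variable-generated events when the graph is a tree, and Mathieu \& Temmel \cite{MaT} build Shearer's measure on powers of a path from independent coins with position-dependent biases. Our count is a version of the familiar fact that every orientation of a finite tree has a sink. What we add is the coupling between the two literals of a variable, which handles the complete bipartite subgraphs that arise from formulas, together with a choice of biases that needs no recursion.

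\section{Satisfiability with bounded literal occurrence}

Throughout, $k \geq 2$ and $p = 2^{-k}$. A \emph{$k$-CNF formula} is a conjunction of clauses, each a disjunction of $k$ literals on distinct variables. It is a \emph{$(k,L)$-formula} if every literal lies in at most $L$ clauses. The study of satisfiability under occurrence bounds for general $k$ includes the work of Kratochv\'il, Savick\'y \& Tuza \cite{KST}, and of Gebauer, Szab\'o \& Tardos \cite{GST}, who showed that the LLLL gives the asymptotically correct bound on the occurrences of a variable.

As in \cite{Harris22}, we fix the uniform distribution on assignments. Some such restriction is needed, since a point mass on a satisfying assignment makes every criterion trivial. The bad event of a clause is that the clause is false, and it has probability $p$. The canonical lopsidependency graph $G_\Phi$ of a formula $\Phi$ joins two clauses when one contains the negation of a literal of the other.

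The two thresholds of \cite{Harris22} are
\[
\FMT(k) = \Bigl\lfloor \frac{(2^k-1)(1-1/k)^{k-1}}{k} \Bigr\rfloor
\qquad \text{and} \qquad
\FSh(k) = \Bigl\lfloor \max_{t_0 < t < 2} \lambda(t) \Bigr\rfloor,
\]
where\footnote{The left endpoint is printed as $2^{k/(k-1)}$ in \cite{Harris22}. The exponent should be negative: $t > t_0$ is the condition for the logarithm in the denominator to be defined.}
\[
\lambda(t) = 1 - \frac{\ln(2-t)}{\ln(1 - p\,t^{1-k})}, \qquad t_0 = 2^{-k/(k-1)}.
\]
The function $\lambda$ tends to $1$ at $t_0$, exceeds $1$ on $(t_0,1)$, and is at most $1$ on $[1,2)$. So its maximum is attained in $(t_0,1)$, and $\FSh(k) \geq 1$.

\begin{theorem}
\label{thm:main}
Let $k \geq 2$ and $L \geq 1$ be integers, and give the variables the uniform distribution.
\begin{enumerate}
\item[(a)] If $L \leq \FMT(k)$, then every $(k,L)$-formula satisfies the orderability criterion.
\item[(b)] If $L > \FSh(k)$, then there is a $(k,L)$-formula $\Phi$ such that $G_\Phi, p$ violate Shearer's criterion. Each negative literal lies in at most $L-1$ clauses of $\Phi$.
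\item[(c)] As $k \to \infty$,
\[
\FMT(k) = \frac{2^k}{ek}\Bigl(1 + \frac{1}{2k} + O(k^{-2})\Bigr), \qquad
\FSh(k) = \frac{2^k}{ek}\Bigl(1 + \frac{1}{2k^2} + O(k^{-3})\Bigr).
\]
Moreover $\FMT(k) - \FSh(k) > \frac{(k-1)2^k}{2ek^3} - \frac94$ for all $k \geq 2$, and this bound is positive for $k \geq 11$.
\end{enumerate}
\end{theorem}

Thus, for each $L$ with $\FSh(k) < L \leq \FMT(k)$, some $(k,L)$-formula satisfies the orderability criterion and violates Shearer's. Since the thresholds are those of \cite{Harris22}, the numerical table given there applies unchanged. It shows that this range is also nonempty for $k = 9$ and $k=10$, where it consists of $L = 22$ and $L=39$ respectively.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Give every bad event the weight $\alpha = \frac{1}{(k-1)L}$. The variables $z_i$ in Definition~\ref{def:order} are distinct. So a set orderable to $B$ is obtained by choosing, for each of the $k$ variables of $B$, at most one of the at most $L$ events that disagree with $B$ there. The sum in \eqref{eq:order} is therefore at most $(1+L\alpha)^k = (1-1/k)^{-k}$. It suffices that $(2^k-1)\alpha \geq (1-1/k)^{-k}$, and this rearranges to $L \leq (2^k-1)(1-1/k)^{k-1}/k$.
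\end{proof}

By Theorem~\ref{thm:harris}, the Moser--Tardos algorithm satisfies any such formula with $n$ clauses after at most $\alpha n$ resamplings in expectation.

\section{Constructing the formula $\Phi$}
\label{sec:formula}

Fix integers $L \geq 2$ and $N \geq 1$. We grow a formula $\Phi_N$ from a single variable, placed at level $0$. For $j = 0, \dots, N-1$ and for each variable $X$ at level $j$, add $L-1$ clauses containing $X$ and $L-1$ clauses containing $\neg X$. These are the \emph{child clauses} of $X$. Complete each of them with $k-1$ positive literals on fresh variables. The fresh variables are placed at level $j+1$, and the clause is their \emph{parent clause}.

A positive literal lies in at most $L$ clauses of $\Phi_N$, and a negative literal in at most $L-1$. Every clause brings in $k-1$ variables, so the numbers $m$ of variables and $n$ of clauses satisfy
\begin{equation}
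\label{eq:count}
m = (k-1)n + 1.
\end{equation}

\section{Violating the Shearer criterion}

An \emph{occurrence} is a pair $(C,\ell)$ consisting of a clause $C$ and a literal $\ell \in C$. Under an actual assignment, all occurrences of a literal are false together. The graph $G_\Phi$ does not record this, so we are free to give each occurrence its own coin.

\begin{proposition}
\label{prop:mark}
Let $\Phi$ be a $k$-CNF formula with $n$ clauses and more than $(k-1)n$ variables. Suppose that each occurrence has a rate $w(C,\ell) \in [0,1]$, and put $a(\ell) = \prod_{C \ni \ell} (1 - w(C,\ell))$. Assume that
\begin{enumerate}
\item[(i)] $a(X) + a(\neg X) = 1$ for every variable $X$;
\item[(ii)] $\prod_{\ell \in C} w(C,\ell) \leq p$ for every clause $C$.
\end{enumerate}
Then $G_\Phi, p$ violate Shearer's criterion.
\end{proposition}
\begin{proof}
For a literal $\ell$, let $\nu_\ell$ be the distribution that marks each occurrence $(C,\ell)$ independently with probability $w(C,\ell)$. It marks nothing with probability $a(\ell)$. Independently for each variable $X$, choose one literal $\ell \in \{X, \neg X\}$, each with probability $a(\ell)$; this is possible by (i). Leave the occurrences of $\ell$ unmarked, and mark those of $\neg \ell$ according to $\nu_{\neg \ell}$ conditioned on making at least one mark.

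The marks on any literal $\ell$ then have distribution exactly $\nu_\ell$. Indeed, there are none with probability $a(\ell)$, and otherwise they follow $\nu_\ell$ conditioned on there being some.

Let $A_C$ be the event that all $k$ occurrences in $C$ are marked. By (ii), $\Pr(A_C) \leq p$. To see that $G_\Phi$ is a lopsidependency graph for these events, fix $C$ and discard all occurrences of the negations of its literals. For each variable of $C$, only the occurrences of one literal remain, and these are marked independently of each other and of the occurrences of all other variables. Hence $A_C$ is independent of the family of all remaining marks outside $C$. These marks determine $A_D$ for every clause $D \neq C$ not adjacent to $C$.

Finally, every variable makes at least one mark. So the $n$ clauses carry more than $(k-1)n$ marks, and one of them carries $k$. Thus some $A_C$ always occurs, and Theorem~\ref{thm:shearer} shows that Shearer's criterion is violated.
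\end{proof}

For $\Phi_N$, we let the rate of a variable in its parent clause grow linearly with its level. Condition (i) then tells us which rate to use in its child clauses.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Since $L > \FSh(k)$ is an integer, we have $L \geq 2$ and $L > \lambda(t)$ for all $t \in (t_0,1]$. For $t \in [0,1]$ define
\[
q(t) = 1 - (2-t)^{-1/(L-1)} \in [0,1).
\]
For $t \in (t_0,1]$, the inequality $L > \lambda(t)$ rearranges to $q(t)\,t^{k-1} < p$. The latter also holds for $t \leq t_0$, where $t^{k-1} \leq p$. By continuity on $[0,1]$, we can choose $N$ so large that
\begin{equation}
\label{eq:slack}
q(t)\,t^{k-1} + \frac{k-1}{N} \leq p \qquad \text{for all } t \in [0,1].
\end{equation}

We apply Proposition~\ref{prop:mark} to $\Phi_N$, which has enough variables by \eqref{eq:count}. Let $X$ be a variable at level $j$, and put $t = j/N$. Give its occurrence in its parent clause the rate $t$, and give its occurrences in its child clauses the rate $q(t)$. Then
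\[
a(X) = (1-t)(1-q(t))^{L-1} = \frac{1-t}{2-t}, \qquad a(\neg X) = (1-q(t))^{L-1} = \frac{1}{2-t}.
\]
These formulas are also correct at level $0$, where there is no parent clause but $t = 0$, and at level $N$, where there are no child clauses but $q(1) = 0$. Their sum is $1$, which gives (i).

Every clause is a child clause of a variable at some level $j < N$. With $t = j/N$, the product of its rates is
\[
q(t)\Bigl(t + \frac1N\Bigr)^{k-1} \leq q(t)\,t^{k-1} + \frac{k-1}{N} \leq p,
\]
by \eqref{eq:slack} and because $x^{k-1}$ is $(k-1)$-Lipschitz on $[0,1]$. This gives (ii).
\end{proof}

It remains to compare the two thresholds, which is a matter of calculus.

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Put $M = \frac{2^k}{ek}$ and $c = e(1-1/k)^{k-1}$. Expanding the logarithm gives $\ln c = \sum_{i \geq 1} \frac{1}{i(i+1)k^i}$. So $c \geq 1 + \frac{1}{2k}$ and $c = 1 + \frac{1}{2k} + O(k^{-2})$. Since $(1-1/k)^{k-1}/k \leq 1/4$, we have
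\begin{equation}
\label{eq:mt}
cM - \tfrac54 < \FMT(k) \leq cM,
\end{equation}
which gives the estimate for $\FMT$.

Next let $h(t) = t^{k-1}\ln(2-t)$. For $0 < x < 1$ we have $\frac1x - 1 \leq \frac{-1}{\ln(1-x)} \leq \frac1x$. Taking $x = p\,t^{1-k}$ and using $0 \leq \ln(2-t) < 1$, we get
\begin{equation}
\label{eq:sandwich}
2^k h(t) \leq \lambda(t) \leq 1 + 2^k h(t) \qquad \text{for } t \in (t_0,1].
\end{equation}
Write $t = e^{-u}$ with $u \geq 0$. Then $\ln(2-e^{-u}) \leq \frac{u}{1+u}$, because both sides vanish at $0$ and their derivatives satisfy $\frac{1}{2e^u-1} \leq \frac{1}{(1+u)^2}$. Therefore
\[
h(t)^k \leq \bigl(u e^{-ku}\bigr)^{k-1} \cdot \frac{u}{(1+u)^k} \leq \Bigl(\frac{1}{ek}\Bigr)^{k-1} \cdot \frac{c}{ek},
\]
as the two factors are maximized at $u = \frac1k$ and $u = \frac{1}{k-1}$ respectively. With \eqref{eq:sandwich}, this yields
\begin{equation}
\label{eq:upper}
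\FSh(k) \leq 1 + c^{1/k} M = M\Bigl(1 + \frac{1}{2k^2} + O(k^{-3})\Bigr).
\end{equation}
For the matching lower bound take $u = 1/k$, so that $t^{k-1} > 1/e > p$ and $t \in (t_0,1)$. From $\ln(2-e^{-u}) = u - u^2 + u^3 + O(u^4)$ we obtain
\[
h(t) = e^{u-1}\ln(2-e^{-u}) = \frac{1}{ek}\Bigl(1 + \frac{1}{2k^2} + O(k^{-3})\Bigr),
\]
and $\FSh(k) > 2^k h(t) - 1$ by \eqref{eq:sandwich}.

Finally, $c^{1/k} \leq 1 + (c-1)/k$ by Bernoulli's inequality. So \eqref{eq:mt} and \eqref{eq:upper} give
\[
\FMT(k) - \FSh(k) > (c-1)\Bigl(1-\frac1k\Bigr)M - \frac94 \geq \frac{(k-1)2^k}{2ek^3} - \frac94.
\]
The last expression increases with $k$ for $k \geq 3$, and it exceeds $1/2$ at $k = 11$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{EL} P. Erd\H{o}s and L. Lov\'asz. Problems and results on 3-chromatic hypergraphs and some related questions. In \emph{Infinite and Finite Sets}, vol.~II, 609--627, 1975.

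\bibitem{ES} P. Erd\H{o}s and J. Spencer. Lopsided Lov\'asz Local Lemma and Latin transversals. \emph{Discrete Applied Mathematics} 30, 151--154, 1991.

\bibitem{GST} H. Gebauer, T. Szab\'o and G. Tardos. The Local Lemma is asymptotically tight for SAT. \emph{Journal of the ACM} 63(5), 2016. arXiv:1006.0744.

\bibitem{Harris16} D. G. Harris. Lopsidependency in the Moser--Tardos framework: beyond the Lopsided Lov\'asz Local Lemma. \emph{ACM Transactions on Algorithms} 13(1), 2016. arXiv:1610.02420.

\bibitem{Harris22} D. G. Harris. Comparison of two convergence criteria for the variable-assignment Lopsided Lov\'asz Local Lemma. \emph{Electronic Journal of Combinatorics} 29(4), P4.10, 2022. arXiv:1610.01926.

\bibitem{HV} N. J. A. Harvey and J. Vondr\'ak. Short proofs for generalizations of the Lov\'asz Local Lemma: Shearer's condition and cluster expansion. arXiv:1711.06797, 2017.

\bibitem{HLLWX} K. He, L. Li, X. Liu, Y. Wang and M. Xia. Variable version Lov\'asz Local Lemma: beyond Shearer's bound. In \emph{Proc. FOCS}, 2017. arXiv:1709.05143.

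\bibitem{HLS} K. He, Q. Li and X. Sun. Moser--Tardos algorithm: beyond Shearer's bound. arXiv:2111.06527, 2021.

\bibitem{KS} K. Kolipaka and M. Szegedy. Moser and Tardos meet Lov\'asz. In \emph{Proc. STOC}, 235--244, 2011.

\bibitem{KST} J. Kratochv\'il, P. Savick\'y and Z. Tuza. One more occurrence of variables makes satisfiability jump from trivial to NP-complete. \emph{SIAM Journal on Computing} 22(1), 203--210, 1993.

\bibitem{MaT} P. Mathieu and C. Temmel. $K$-independent percolation on trees. arXiv:1103.1291, 2011.

\bibitem{MT} R. Moser and G. Tardos. A constructive proof of the general Lov\'asz Local Lemma. \emph{Journal of the ACM} 57(2), 2010.

\bibitem{Shearer} J. B. Shearer. On a problem of Spencer. \emph{Combinatorica} 5(3), 241--245, 1985.

\end{thebibliography}

\end{document}
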